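# A short proof of the minimax rate for multifractal functions in white noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function $f$ of $d$ variables is observed in Gaussian white noise of level $\varepsilon$, and the error is measured in $L^\pi$, $\pi\ge1$. Gloter and Hoffmann showed that, over multifractal functions with singularity spectrum $D(H)$, the minimax rate is $\varepsilon^{2v}$ up to logarithmic factors, where

$$v=\min_H\frac{H+(d-D(H))/\pi}{2H+d}.$$

We give a short elementary proof of this result and of the underlying upper and lower bounds, with the same estimator and the same logarithmic factors. The upper bound comes from one pointwise inequality for wavelet series. The lower bound comes from comparing two signals that differ in one coefficient, by an argument that is the same for every degree of sparsity.

*Keywords:* multifractal analysis; Besov domains; wavelet thresholding; minimax lower bounds.
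*Mathematical Subject Classification:* 62G05; 62G20.

# 1 Introduction

Let $\mathcal D\subset\mathbb R^d$ be a regular bounded domain. An unknown function $f\in L^2(\mathcal D)$ is to be estimated from

$$Y_\varepsilon=f+\varepsilon\dot W, \tag{1.1}$$

where $\dot W$ is a Gaussian white noise and $\varepsilon\to0$. In an orthonormal wavelet basis $(\psi_\lambda)$, the data are

$$\hat f_\lambda=f_\lambda+\varepsilon\xi_\lambda,\qquad f_\lambda:=\langle f,\psi_\lambda\rangle,$$

with independent standard normal $\xi_\lambda$. Gloter and Hoffmann [9] found the optimal rate of estimation when the local smoothness of $f$ has a prescribed multifractal structure. Our purpose is to simplify the proof of their result.

## 1.1 Singularity spectra

The Hölder exponent $h_f(x)$ is the supremum of those $H>0$ for which $f(y)-P(y)=O(|y-x|^H)$ near $x$, for some polynomial $P$. The singularity spectrum of $f$ assigns to $H$ the Hausdorff dimension of

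$$S_f(H):=\{x\in\mathcal D,\ h_f(x)=H\}.$$

The Frisch–Parisi formula expresses this dimension as a Legendre transform of the Besov smoothness of $f$. Jaffard [13] proved that it holds generically in suitable intersections of Besov spaces. The parameter sets of [9] are balls in these intersections.

## 1.2 Earlier work

The upper bound in [9] rests on the theory of Kerkyacharian and Picard [15]. It uses weak Besov spaces and their embeddings, unconditionality and the Temlyakov property, and a refinement of the maxiset theorem at the critical index. Fraysse [8] also relies on maxisets to study generic rates.

For the lower bound, [9] replaces the smoothness function by a tangent line and places a Bernoulli prior on one resolution level. It then solves a univariate Bayes problem and returns to the minimax risk by a concentration argument. This last step fails for the sparsest signals, which need a second proof based on Fano's lemma. We keep the tangent line and the use of a single level.

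Our other tools also have antecedents. The reduction of thresholding to a deterministic problem is due to Donoho *et al.* [7]. Interpolation inequalities were used to bound risks by Nemirovski [16], and later in [10, 1]. Inequality (5.1) below is of this kind, and its proof follows the pointwise method of Hedberg [11] and of Oru (see [3]).

Lemma 5.2 is an unbalanced form of Assouad's argument [2]. Sharper bounds for the Hamming risk of support recovery are given by Butucea *et al.* [5, 4]. The bound of [5] carries a concentration remainder, and those of [4] go through exact Bayes selectors. We need only the order of magnitude, for which the Cauchy–Schwarz inequality suffices.

## 1.3 Organisation and results

Section 2 defines the function classes. Section 3 states the three theorems that form the main result of [9], and Section 4 illustrates them.

The proofs are in Section 5 and quote no result from statistics or approximation theory. The upper bound needs no weak spaces, square functions or separate bias estimate. The lower bound needs no posterior computation, concentration inequality, packing or Fano lemma. The formula for $v$ is checked by evaluating the Frisch–Parisi infimum at one point.

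The appendix (Section 6) contains two complements. The first recovers the upper bound under the abstract hypothesis on the basis made in [9]. The second shows that the multifractal class is not empty, which is taken for granted in [9].

# 2 Function classes and the multifractal formalism

## 2.1 Besov domains

Let $\Lambda_j$, $j\ge-1$, be the set of indices $\lambda$ at resolution level $|\lambda|=j$. Put $L_j:=c(\mathcal D)2^j$, where the constant $c(\mathcal D)$ is such that $\operatorname{Card}\Lambda_j\le L_j^d$. We use the Besov quasi-norms of [9]:

$$\|f\|_{B^s_{p,\infty}}:=\sup_{j\ge-1}\,2^{jd/2}L_j^{s-d/p}\Big(\sum_{\lambda\in\Lambda_j}|f_\lambda|^p\Big)^{1/p},\qquad 0<p\le\infty. \tag{2.1}$$

**Definition 2.1.** *A continuous concave function $s:[0,\infty)\to\mathbb R$ is admissible if $s(0)>0$ and its left derivative satisfies $0\le s'\le d$. Its Besov domain of radius $r>0$ is*

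$$\mathcal M=\mathcal M(s(\bullet),r):=\big\{f\in L^2,\ \|f\|_{B^{s(1/p)}_{p,\infty}}\le r\ \text{ for all }0<p\le\infty\big\}.$$

The bound $s'\le d$ holds for every scaling function. It is used in the statements and proofs of [9], although not repeated in the definition there.

We call $(\alpha,\beta)$ a *majorant* if $0\le\alpha\le d$ and $s(t)\le\beta+\alpha t$ for all $t\ge0$. Then $\beta\ge s(0)$. Suppose that $L_j\ge1$ and that level $j$ of $f$ has

$$\text{at most }L_j^{d-\alpha}\text{ nonzero coefficients, each equal to }r2^{-jd/2}L_j^{-\beta}. \tag{2.2}$$

Then the $j$-th term of $\|f\|_{B^{s(1/p)}_{p,\infty}}$ is at most $rL_j^{s(1/p)-\beta-\alpha/p}\le r$ for every $p$. Since (2.1) is a supremum over levels, *overwriting one level of a function in $\mathcal M$ according to (2.2) gives a function in $\mathcal M$.*

## 2.2 Multifractal functions

Set $1/p_c:=\inf\{t>0,\ s(t)\le dt\}$. If $p_c>0$, then $s(1/p_c)=d/p_c$, and $s(t)\le dt$ for $t\ge1/p_c$. The value $p_c=0$ occurs only for $s(t)=s(0)+dt$.

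Let $I$ be the set of real $H$ with $s(0)\le H\le d/p_c$, and define

$$D(H):=\inf_{p\ge p_c,\ p>0}\{Hp-ps(1/p)+d\},\qquad H\in I. \tag{2.3}$$

The functions that obey the Frisch–Parisi formula form the class

$$\mathcal{FP}:=\{f\in\mathcal M,\ \dim S_f(H)=D(H)\text{ for all }H\in I\}.$$

# 3 Main result

Fix $1\le\pi<\infty$, an admissible $s(\bullet)$ and $r>0$. The risk of an estimator $\widehat f$ over a class $\mathcal F$ is

$$\mathcal E_\pi(\widehat f,\mathcal F):=\sup_{f\in\mathcal F}\mathbb E\big[\|\widehat f-f\|_{L^\pi}^\pi\big]^{1/\pi}.$$

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $\pi$, $s(\bullet)$, $r$ and the basis. The noise level is always taken small enough.

## 3.1 Wavelet bases and thresholding

**Assumption 3.1.** *The basis is orthonormal, and for all $j$ and $\lambda\in\Lambda_j$,*

$$\operatorname{Card}\Lambda_j\asymp2^{jd},\qquad\|\psi_\lambda\|_{L^1}\lesssim2^{-jd/2},\qquad\sup_x\sum_{\mu\in\Lambda_j}|\psi_\mu(x)|\lesssim2^{jd/2}.$$

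These are the elementary size properties of compactly supported or rapidly decreasing wavelets. See Section 6.1 for the comparison with [9].

Statements about Hölder exponents also need smooth wavelets. We call the basis *regular* if it is obtained, by periodisation or the usual boundary correction, from a wavelet basis of $L^2(\mathbb R^d)$ of class $C^N$ with rapidly decreasing derivatives. Here $N\le\infty$ must exceed every $H\in I$. The proof in [9] needs this smoothness at the same point as ours, to ensure that changing finitely many coefficients leaves the spectrum unchanged.

**The threshold algorithm.** With $m:=\max\{\pi,2\}$, the estimator of [9] is

$$\widehat f_{\varepsilon,\pi}:=\sum_{|\lambda|\le J}\hat f_\lambda1_{\{|\hat f_\lambda|\ge\tau\}}\psi_\lambda,\qquad\tau:=4\varepsilon\sqrt{m\log\tfrac1\varepsilon},\qquad2^{-Jd/2}:=\varepsilon\sqrt{\log\tfrac1\varepsilon}.$$

It depends on neither $s(\bullet)$ nor $r$.

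## 3.2 Upper bound

The rate is determined by the equation

$$p\,\big(2s(1/p)+d\big)=d\pi. \tag{3.1}$$

By concavity, $s(t)/t$ is decreasing. Hence the left-hand side of (3.1) increases strictly and continuously from $2s'(\infty)$ to $\infty$ as $p$ runs through $(0,\infty)$. So there is a solution $p^\star$, necessarily unique, exactly when $s'(\infty)<d\pi/2$. This condition always holds for $\pi>2$. We set

$$s^\star:=s(1/p^\star),\qquad v:=\frac{s^\star}{2s^\star+d},\qquad\text{so that}\qquad\frac{p^\star}\pi=\frac d{2s^\star+d}=1-2v. \tag{3.2}$$

**Theorem 3.2** ([9, Theorem 3.4]). *Under Assumption 3.1, suppose that $s'(\infty)<d\pi/2$.*

- *We have*
$$\mathcal E_\pi(\widehat f_{\varepsilon,\pi},\mathcal M)\lesssim\Big(\varepsilon\sqrt{\log\tfrac1\varepsilon}\Big)^{2v}\big(\log\tfrac1\varepsilon\big)^{1/\pi}.$$
- *If $s'=0$ near $1/p^\star$, the factor $(\log\frac1\varepsilon)^{1/\pi}$ can be omitted.*

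## 3.3 Lower bound

For $g\in\mathcal M$, let $\mathcal M_g$ be the set of $f\in\mathcal M$ that differ from $g$ in only finitely many wavelet coefficients.

**Theorem 3.3** (a local form of [9, Theorem 3.5]). *In the setting of Theorem 3.2, for every $g\in\mathcal M$,*

$$\inf_{\widehat f}\mathcal E_\pi(\widehat f,\mathcal M_g)\gtrsim\begin{cases}\big(\varepsilon\sqrt{\log\frac1\varepsilon}\big)^{2v}&\text{if }s'(1/p^\star)>0,\\[4pt]\varepsilon^{2v}&\text{if }s'(1/p^\star)=0,\end{cases}$$

*where $\widehat f$ ranges over all estimators. In particular, these bounds hold over $\mathcal M$.*

## 3.4 Minimax rates and the singularity spectrum

**Theorem 3.4** ([9, Theorem 3.8]). *In the setting of Theorem 3.2, let the basis be regular and let $\pi\ge p_c+2$. Then the bounds of Theorems 3.2 and 3.3 hold over $\mathcal{FP}$, and*

$$v=\min_{H\in I}\frac{H+(d-D(H))/\pi}{2H+d}. \tag{3.3}$$

# 4 Examples

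For an affine function $s(t)=\beta+\alpha t$ with $\alpha<d\pi/2$, equations (3.1) and (3.2) give

$$v=\frac{\beta+\alpha/\pi}{2\beta+d}.$$

A general $s(\bullet)$ has the same exponent as its tangent at $1/p^\star$. The signals in our lower bound have about $2^{j(d-\alpha)}$ nonzero coefficients on one level $j$, where $\alpha$ is the slope of that tangent.

A single ball of $B^{s_0}_{p_0,\infty}$ with $s_0>d/p_0$ corresponds to $s(t)=\min\{s_0,\ s_0+d(t-1/p_0)\}$. If $d\pi<p_0(2s_0+d)$, then $\alpha=0$ and a fixed proportion of the coefficients is nonzero. This is the dense case. Otherwise $\alpha=d$ and there is at most one nonzero coefficient. Intersections of Besov balls give the intermediate slopes.

# 5 Proofs

## 5.1 Preliminaries

Write $b_j:=2^{jd/2}$ and $w_j:=b_j^{\pi-2}$.

**Lemma 5.1.** *Let $0<q<\pi$. For $u\in L^2$, with a constant that also depends on $q$,*

$$\|u\|_{L^\pi}^\pi\lesssim\big(\sup_\lambda|u_\lambda|\big)^{\pi-q}\sum_jw_j\sum_{\lambda\in\Lambda_j}|u_\lambda|^q. \tag{5.1}$$

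*For $u\in L^\pi$ and every $j$,*

$$\|u\|_{L^\pi}^\pi\gtrsim w_j\sum_{\lambda\in\Lambda_j}|u_\lambda|^\pi. \tag{5.2}$$

*Proof.* Hölder's inequality gives $|u_\lambda|^\pi\le\|\psi_\lambda\|_{L^1}^{\pi-1}\int|u|^\pi|\psi_\lambda|$. Summing over $\Lambda_j$ proves (5.2).

For (5.1), normalise $\sup_\lambda|u_\lambda|=1$. If $\pi=1$, the triangle inequality suffices. If $\pi>1$, we may assume $q\ge1$, since the right-hand side decreases with $q$. Consider the functions

$$U_j:=b_j^{-1}\sum_{\lambda\in\Lambda_j}|u_\lambda\psi_\lambda|,\qquad M:=\Big(\sum_jb_j^\pi U_j^q\Big)^{1/\pi}.$$

We have $U_j\lesssim1$ and $U_j\le(M/b_j)^{\pi/q}$. Since $\pi/q>1$, summing two geometric series gives, almost everywhere,

$$|u|\le\sum_jb_jU_j\lesssim\sum_{b_j\le M}b_j+\sum_{b_j>M}b_j(M/b_j)^{\pi/q}\lesssim M.$$

By Hölder's inequality, $U_j^q\lesssim b_j^{-1}\sum_{\Lambda_j}|u_\lambda|^q|\psi_\lambda|$. Integrating yields $\int M^\pi\lesssim\sum_jb_j^{\pi-2}\sum_{\Lambda_j}|u_\lambda|^q$, which proves (5.1). $\square$

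## 5.2 Proof of Theorem 3.2

Let $f\in\mathcal M$, and let $\rho$ denote the rate claimed in the theorem. By (3.2), $\rho^\pi\asymp\tau^{\pi-p^\star}\log\frac1\tau$ in general, and $\rho^\pi\asymp\tau^{\pi-p^\star}$ when $s'=0$ near $1/p^\star$.

**Step 1: A deterministic bound.** We show that

$$|u_\lambda|\lesssim\min\{|f_\lambda|,\tau\}\ \text{ for all }\lambda\quad\Longrightarrow\quad\|u\|_{L^\pi}\lesssim\rho. \tag{5.3}$$

Fix $q\in(p^\star,\pi)$. By (5.1),

$$\|u\|_{L^\pi}^\pi\lesssim\tau^{\pi-q}\sum_jT_j,\qquad T_j:=w_j\sum_{\lambda\in\Lambda_j}\min\{|f_\lambda|,\tau\}^q.$$

In view of (3.1), the Besov constraint at $p=p^\star$ reads $w_j\sum_{\Lambda_j}|f_\lambda|^{p^\star}\lesssim1$. The constraint at $p=\infty$ gives $|f_\lambda|\lesssim b_j^{-1}$ on $\Lambda_j$. Therefore

$$\sum_jT_j\lesssim\sum_j\min\{b_j^{-1},\tau\}^{q-p^\star}\lesssim\tau^{q-p^\star}\log\tfrac1\tau.$$

If $s'=0$ near $1/p^\star$, choose $q$ so close to $p^\star$ that $s(1/q)=s^\star$, and put $x_j:=2^{-j(s^\star+d/2)}$. The constraint at $p=q$ reads $\sum_{\Lambda_j}|f_\lambda|^q\lesssim2^{jd}x_j^q$. Also $\operatorname{Card}\Lambda_j\lesssim2^{jd}$, and $2^{jd}w_j=x_j^{-p^\star}$ by (3.1). Hence

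$$\sum_jT_j\lesssim\sum_jx_j^{-p^\star}\min\{x_j,\tau\}^q\lesssim\tau^{q-p^\star},$$

because the terms decay geometrically on both sides of $x_j\asymp\tau$. This proves (5.3).

**Step 2: The noise.** Let $u:=\widehat f_{\varepsilon,\pi}-f$ and $Z:=\max_{|\lambda|\le J}\varepsilon|\xi_\lambda|$.

For $|\lambda|>J$ we have $|u_\lambda|=|f_\lambda|\lesssim2^{-Jd/2}\lesssim\tau$, so (5.3) applies to this part of $u$. For $|\lambda|\le J$ we always have $|u_\lambda|\le\tau+Z$, and there are two cases.

- If $Z\le\tau/2$, a retained coefficient satisfies $|u_\lambda|\le\tau/2\le|f_\lambda|$, and a discarded one satisfies $|u_\lambda|=|f_\lambda|$. So (5.3) applies again.
- If $Z>\tau/2$, then $|u_\lambda|\le3Z$. By (5.1), this part of $u$ has norm $\lesssim Z\big(\sum_{j\le J}b_j^\pi\big)^{1/\pi}\lesssim Z/\tau$.

Altogether,

$$\|u\|_{L^\pi}\lesssim\rho+(Z/\tau)1_{\{Z>\tau/2\}}.$$

A standard normal $\xi$ satisfies $\mathbb E[|\xi/z|^m1_{\{|\xi|>z\}}]\lesssim e^{-z^2/2}$ for $z\ge1$. Take $z=\tau/(2\varepsilon)$, so that $e^{-z^2/2}=\varepsilon^{2m}$. Summing over the $O(\varepsilon^{-2})$ indices with $|\lambda|\le J$ gives

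$$\mathbb E\big[(Z/\tau)^m1_{\{Z>\tau/2\}}\big]\lesssim\varepsilon^{2m-2}\le\varepsilon^m.$$

Since $\pi\le m$ and $\varepsilon\lesssim\rho$, the theorem follows. $\square$

## 5.3 Proof of Theorem 3.3

**Step 1: Adding one coefficient.** Fix a level $j$ and an amplitude $a>0$, and let $n:=\operatorname{Card}\Lambda_j$. For $A\subset\Lambda_j$, let $f^A$ be obtained from $g$ by replacing its level $j$ with $a\sum_{\lambda\in A}\psi_\lambda$. Write $\mathbb P_A$ for the corresponding law of the data.

**Lemma 5.2.** *Let $k$ be an integer with $1\le k\le n/2$, and suppose that $a^2\le\varepsilon^2\log(n/k)$. Then every estimator satisfies*

$$\max_{|A|\le k}\mathbb E_A\|\widehat f-f^A\|_{L^\pi}^\pi\gtrsim k\,w_j\,a^\pi.$$

*Proof.* We may assume that $\widehat f$ takes values in $L^\pi$. Let $\widehat A:=\{\lambda\in\Lambda_j,\ \langle\widehat f,\psi_\lambda\rangle>a/2\}$. By (5.2),

$$\|\widehat f-f^A\|_{L^\pi}^\pi\gtrsim w_ja^\pi|\widehat A\triangle A|.$$

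So it suffices to show that $R:=\max_{|A|\le k}\mathbb E_A|\widehat A\triangle A|$ is at least $k/4$.

Take $A$ of size $k-1$ and $\lambda\in\Lambda_j\setminus A$, and put $B:=A\cup\{\lambda\}$. The two laws differ by a shift $a$ in one Gaussian coordinate, so $\mathbb E_A(d\mathbb P_B/d\mathbb P_A)^2=e^{a^2/\varepsilon^2}\le n/k$. By Cauchy–Schwarz and $\sqrt x\le\frac14+x$,

$$\mathbb P_B(\lambda\in\widehat A)\le\sqrt{\tfrac nk\,\mathbb P_A(\lambda\in\widehat A)}\le\tfrac14+\tfrac nk\,\mathbb P_A(\lambda\in\widehat A).$$

It follows that

$$\tfrac34\le\mathbb P_B(\lambda\notin\widehat A)+\tfrac nk\,\mathbb P_A(\lambda\in\widehat A).$$

Average this inequality uniformly over the pairs $(A,\lambda)$. Given $B$, the index $\lambda$ is uniform among the $k$ points of $B$. Given $A$, it is uniform among the $n-k+1$ points outside $A$. Therefore

$$\frac34\le\frac Rk+\frac nk\cdot\frac R{n-k+1}\le\frac{3R}k.\qquad\square$$

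**Step 2: Choice of the level.** Let $(\alpha,\beta)$ be the tangent at $1/p^\star$:

$$\alpha:=s'(1/p^\star),\qquad\beta:=s^\star-\alpha/p^\star. \tag{5.4}$$

It is a majorant by concavity. Fix $j_0\ge1$ such that $L_j\ge1$ and $n_j:=\operatorname{Card}\Lambda_j\ge2$ for $j\ge j_0$, and set

$$a_j:=r2^{-jd/2}L_j^{-\beta},\qquad k_j:=\big\lfloor\min\{L_j^{d-\alpha},\,n_j/2\}\big\rfloor\asymp2^{j(d-\alpha)}.$$

By (2.2), with $a=a_j$, every $f^A$ with $|A|\le k_j$ lies in $\mathcal M_g$. Moreover,

$$\log(n_j/k_j)\asymp1+\alpha j,\qquad k_jw_ja_j^{p^\star}\asymp2^{j(d\pi/2-p^\star(s^\star+d/2))}=1.$$

Let $j\ge j_0$ be the first level with $a_j^2\le\varepsilon^2\log(n_j/k_j)$. Since $a_j$ is a decreasing geometric sequence, this level exists and $j\gtrsim\log\frac1\varepsilon$. The inequality fails at $j-1$, so

$$a_j\asymp a_{j-1}\gtrsim\varepsilon\sqrt{1+\alpha\log\tfrac1\varepsilon}.$$

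Lemma 5.2 and (3.2) now give

$$\mathcal E_\pi(\widehat f,\mathcal M_g)\gtrsim(k_jw_ja_j^\pi)^{1/\pi}\asymp a_j^{2v}\gtrsim\Big(\varepsilon\sqrt{1+\alpha\log\tfrac1\varepsilon}\Big)^{2v}.$$

This proves both cases of the theorem. $\square$

## 5.4 Proof of Theorem 3.4

**Step 1: The risk bounds.** The upper bounds hold because $\mathcal{FP}\subset\mathcal M$. For the lower bounds, fix $g\in\mathcal{FP}$, as is done in [9] (Section 6.2 constructs such a function). If $f\in\mathcal M_g$, then $f-g$ is of class $C^N$, so $S_f(H)=S_g(H)$ for all $H\in I$. Thus $\mathcal M_g\subset\mathcal{FP}$, and Theorem 3.3 applies.

**Step 2: The exponent.** First, $p^\star\ge p_c$. Otherwise $s^\star\le d/p^\star$, and (3.1) would give $\pi\le p^\star+2<p_c+2$.

We may therefore take $p=p^\star$ in (2.3), which gives $d-D(H)\ge p^\star(s^\star-H)$. By (3.2),

$$H+\frac{d-D(H)}\pi\ \ge\ H+\frac{d\,(s^\star-H)}{2s^\star+d}=v\,(2H+d). \tag{5.5}$$

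Now take $H=\beta$ from (5.4). It lies in $I$, since $\beta\ge s(0)$ and, when $p_c>0$, $\beta\le s^\star\le s(1/p_c)=d/p_c$. By tangency, $\beta p-ps(1/p)\ge-\alpha$ for all $p$, with equality at $p^\star$. So the infimum defining $D(\beta)$ is attained at $p^\star$, and (5.5) is an equality at $H=\beta$. This proves (3.3). $\square$

# 6 Appendix

## 6.1 The hypothesis on the basis

Apart from orthonormality and the size of $\Lambda_j$, Theorems 3.2 and 3.3 use the basis only through Lemma 5.1. Inequality (5.2) is also the starting point of the lower bound in [9], where it is treated as a standard property. We check that (5.1) follows from [9, Assumption 3.2] as well, so that no generality is lost.

For $\pi>1$, that assumption includes

$$\|\psi_\lambda\|_{L^\pi}^\pi\asymp w_{|\lambda|},\qquad\Big\|\Big(\sum_{\lambda\in A}\psi_\lambda^2\Big)^{1/2}\Big\|_{L^\pi}^\pi\asymp\sum_{\lambda\in A}\|\psi_\lambda\|_{L^\pi}^\pi,\qquad\|u\|_{L^\pi}\asymp\Big\|\Big(\sum_\lambda u_\lambda^2\psi_\lambda^2\Big)^{1/2}\Big\|_{L^\pi}.$$

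Normalise $\sup_\lambda|u_\lambda|=1$ and let $A_i:=\{\lambda,\ 2^{-i-1}<|u_\lambda|\le2^{-i}\}$ for $i\ge0$. Then

$$\Big\|\sum_{\lambda\in A_i}u_\lambda\psi_\lambda\Big\|_{L^\pi}^\pi\lesssim2^{-i\pi}\sum_{\lambda\in A_i}w_{|\lambda|}\lesssim2^{-i(\pi-q)}\sum_\lambda w_{|\lambda|}|u_\lambda|^q.$$

Taking $\pi$-th roots and summing over $i$ gives (5.1). For $\pi=1$, only $\|\psi_\lambda\|_{L^1}\lesssim w_{|\lambda|}$ is needed, and this is also assumed there.

## 6.2 The class $\mathcal{FP}$ is not empty

Jaffard's genericity theorem [13] does not by itself give a function whose Besov norms are at most $r$ for all $p$ at once. We construct one for a regular basis. The construction adapts the saturating series of [13], using a single majorant on each level. Step 3 below borrows the position-dependent amplitudes of [6].

We use the following form of Jaffard's pointwise criterion.

**Proposition 6.1** ([12], see also [14]). *Let $\psi$ be a mother wavelet of an orthonormal basis of $L^2(\mathbb R^d)$, of class $C^N$ with rapidly decreasing derivatives. Let*

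$$g=\sum_{j\ge0}\sum_{y\in2^{-j}\mathbb Z^d}c_{j,y}\,\psi(2^j(\bullet-y)),$$

*where $\sup_y|c_{j,y}|=O(2^{-j\eta})$ for some $\eta>0$. Then $\min\{h_g(x),N\}$ is the supremum of those $H\in[0,N)$ for which $|c_{j,y}|=O\big((2^{-j}+|x-y|)^H\big)$ uniformly in $j$ and $y$.*

**Lemma 6.2.** *For $H\in I$, the number $D(H)$ is the maximum of $(d-\alpha)H/\beta$ over the majorants $(\alpha,\beta)$ with $\beta\le H$.*

*Proof.* If $p_c=0$, both quantities vanish. Let $p_c>0$. The function $F(p):=Hp-ps(1/p)+d$ is convex and nonnegative on $(0,\infty)$, and $F(p_c)=Hp_c\le d$.

Evaluating a majorant at $1/p_c$ gives $d-\alpha\le\beta p_c$. If $\beta\le H$ and $p\ge p_c$, it follows that

$$F(p)\ge d-\alpha+p(H-\beta)\ge(d-\alpha)H/\beta.$$

It remains to attain the value $D(H)$. If $D(H)<F(p_c)$, convexity gives $F\ge D(H)$ on all of $(0,\infty)$. Then $(d-D(H),H)$ is a majorant, and it attains this value.

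If $D(H)=F(p_c)$, take the left tangent $(\alpha,\beta)$ to $s$ at $1/p_c$. It satisfies $(d-\alpha)H/\beta=Hp_c=D(H)$. Also $\beta\le H$, because $H-\beta$ is the right derivative of $F$ at $p_c$. $\square$

Choose a dyadic cube $Q=x_0+[0,\ell)^d$ with closure interior to $\mathcal D$ and $\ell\le\min\{1,c(\mathcal D)\}$. For large $j$ and $y\in Q\cap2^{-j}\mathbb Z^d$, the basis contains $2^{jd/2}\psi(2^j(\bullet-y))$ or its periodisation. We shall choose majorants $(\alpha_j,\beta_j)$ and nonempty sets $G_j\subset Q\cap2^{-j}\mathbb Z^d$ with $\operatorname{Card}G_j\le L_j^{d-\alpha_j}$. For $j_0$ large, set

$$g:=r\sum_{j\ge j_0}L_j^{-\beta_j}\sum_{y\in G_j}\psi(2^j(\bullet-y)),$$

periodised if the basis is. Then $g\in\mathcal M$ by (2.2). Proposition 6.1 gives

$$h_g(x)=\liminf_{j\to\infty}\frac{j\beta_j}{\log_2^+(1/\delta_j(x))},\qquad\delta_j(x):=2^{-j}+\operatorname{dist}(x,G_j), \tag{6.1}$$

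whenever either side is less than $N$. In particular $h_g\ge s(0)$.

**Step 1: Upper bound on the spectrum.** Let $H\in I$. If $h_g(x)<H$, then $\delta_j(x)\le\eta_j:=2^{-j\beta_j/H}$ for infinitely many $j$, and these $j$ satisfy $\beta_j\le H$. Whenever $\beta_j\le H$, Lemma 6.2 gives $\operatorname{Card}G_j\lesssim\eta_j^{-D(H)}$. Since $\eta_j\le2^{-js(0)/H}$, covering by the balls of radius $\eta_j$ centred on these $G_j$ shows that

$$\dim\{h_g<H\}\le D(H). \tag{6.2}$$

The function $D$ is an infimum of increasing affine functions, hence right-continuous. Also $D(d/p_c)=d$ when $p_c>0$. Therefore $\dim S_g(H)\le D(H)$ on $I$.

**Step 2: Equality when $p_c>0$.** Choose majorants $(\alpha_j,\beta_j)$ with $\beta_j\le d/p_c$ so that every such majorant is a cluster point of the sequence. Put

$$m_j:=\lfloor j(1-\alpha_j/d)\rfloor,\qquad G_j:=Q\cap(x_0+2^{-m_j}\mathbb Z^d).$$

The choice of $\ell$ ensures that $\operatorname{Card}G_j=\max\{1,\ell2^{m_j}\}^d\le L_j^{d-\alpha_j}$.

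Fix $H\in I$ and a maximiser $(\alpha,\beta)$ in Lemma 6.2. Take levels $j_n$ with $(\alpha_{j_n},\beta_{j_n})\to(\alpha,\beta)$ and $j_{n+1}/j_n\to\infty$. Define a random point $X$ through the binary digits of the coordinates of $X-x_0$. Digits of rank at most $\log_2(1/\ell)$, or of rank in some interval $(m_{j_n},\,j_n\beta/H]$, are zero. The others are independent fair bits. Then $\delta_{j_n}(X)\lesssim2^{-j_n\beta/H}$, so $h_g(X)\le H$ by (6.1).

The ranks of the random digits have lower density at least $(1-\alpha/d)H/\beta=D(H)/d$. This is trivial if $\alpha=d$. Otherwise it suffices to count up to the right endpoints $j_n\beta/H$, where there are at least $m_{j_n}-o(j_n)$ random digits.

Hence $X$ falls in any given dyadic cube of side $2^{-i}$ with probability at most $2^{-i(D(H)-o(1))}$. By the mass distribution principle, $X$ almost surely avoids any given set of dimension less than $D(H)$.

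Since $p_c>0$, the function $D$ is strictly increasing. By (6.2), $\{h_g<H\}$ is therefore empty or a countable union of sets of dimension less than $D(H)$. Thus $X\in S_g(H)$ almost surely, and $\dim S_g(H)\ge D(H)$.

**Step 3: Equality when $p_c=0$.** Here $D=0$, so it suffices to make every $S_g(H)$, $H\in I$, nonempty. Let $e$ be a coordinate vector. For $i_0$ large, the points

$$x=x_0+e\sum_{i\ge i_0}\omega_i2^{-2^i},\qquad\omega_i\in\{0,1\},$$

form a Cantor set $K\subset Q$. The function $\phi(x):=s(0)\big/\big(1-\sum_{i\ge i_0}\omega_i2^{i_0-1-i}\big)$ maps $K$ continuously onto $[s(0),\infty]$.

As $j$ runs through $[2^i,2^{i+1})$, let $y_j$ visit every point of $K$ whose digits $\omega_l$ vanish for $l>i$. There are at most $2^i$ such points. Take $G_j:=\{y_j\}$ and $(\alpha_j,\beta_j):=(d,\phi(y_j))$.

Let $x\in K$. The ratio in (6.1) is at least $\phi(y_j)$, and it tends to infinity along any subsequence on which $y_j$ stays away from $x$. So $h_g(x)\ge\phi(x)$. The truncations of $x$ give infinitely many $j$ with $|x-y_j|\le2^{-j}$, so $h_g(x)=\phi(x)$. Hence $h_g$ takes every value in $I$, and $g\in\mathcal{FP}$. $\square$
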